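# Batch Distribution Drift Measured One Hypothesis at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning under drift rely on the discrepancy between consecutive time segments, a supremum over all hypotheses. Drift is often monitored, however, through the loss of a single hypothesis over time. We ask what can be learned when every such loss curve has total variation at most $V$, even if the discrepancy is large at every step. For kernel least squares and kernel logistic regression over $T$ segments, we prove that the minimax average excess risk is

$$\Theta\bigg(\Big(\frac{\log(V\log T)}{\log T}\Big)^{3}\bigg),\qquad 1\le V\le T.$$

The rate comes from a reduction to first-order optimization: $T$ segments are worth about $\log T/\log(V\log T)$ gradient queries. The exponent becomes $2$ for smooth convex losses and $1/2$ for Lipschitz convex losses, and both are optimal once $V$ exceeds a fixed power of $\log T$. One algorithm, which does not know $V$, attains all three rates. For the zero-one loss, in contrast, no infinite hypothesis set can be learned. Finally, we show that unlabeled target data turn the kernel rate into a polynomial one, which we also determine.

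## 1 Introduction

Learning under drift requires a limit on how much the distribution moves. Early analyses used the $\ell_1$-distance (Bartlett, 1992; Barve and Long, 1997). Mohri and Muñoz Medina (2012) replaced it with the *discrepancy*, the largest change in the expected loss of any hypothesis. Summed over time, the discrepancy is the variation budget of Besbes et al. (2015), under which convex losses admit an average excess risk of order $(V/T)^{1/3}$.

Awasthi, Cortes, and Mohri (2023) built a discrepancy-based theory and an algorithm, DRIFT, for data arriving in time segments. When the segments are unknown, they propose to evaluate one classifier along the history and to fit a step function to its losses (their Section 4.3). As they point out, this yields only a lower bound on the discrepancy.

Their procedure raises the following question. Suppose that the loss curve varies little *whichever* hypothesis is monitored. Must the history then consist of a few periods, each served by a single good predictor, and can that predictor be learned?

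In symbols, we replace the budget $\sum_t\sup_h$ with $\sup_h\sum_t$, which we call the *weak variation*. The two can differ by a factor of order $T$, since each change may be visible to a different hypothesis. Bounds based on the cumulative discrepancy are then vacuous. The closest result that we know of is due to Chen et al. (2019). For convex losses in dimension $d$, it implies a rate of $(V/T)^{1/(d+3)}$ under weak variation $V$. This gives no guarantee once $d$ exceeds $\log T$, and in particular none for infinite-dimensional kernels.

We show that for convex losses on a Hilbert ball the answer to both parts of the question is yes, with no dependence on the dimension. The number of periods is bounded independently of $T$. It is, however, exponential in the number of gradient queries needed to minimize a single loss function, and this dependence is necessary. For the zero-one loss, learning is possible only when the hypothesis set is finite.

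Section 2 describes the scenario and Section 3 states the minimax rates. Section 4 presents the segmentation theorem behind them, the algorithm, and the case of unlabeled target data. Appendix A discusses related work and the origin of our tools. All proofs are in Appendices B to E.

## 2 Learning Scenario

Let $\mathcal H$ be a hypothesis set and let $\mathcal L(\mathcal D,h)$ be the expected loss of $h$ under a distribution $\mathcal D$. A sequence $\mathcal D_1,\dots,\mathcal D_T$ is fixed in advance. Segment $t$ provides a sample $S_t\sim\mathcal D_t^m$, independently of the other segments. Each segment in turn is the target: the learner selects $h_t$ from $S_1,\dots,S_{t-1}$, possibly at random. Its *average excess risk* is

$$\frac1T\sum_{t=1}^T\Big(\mathbb E\,\mathcal L(\mathcal D_t,h_t)-\inf_{h\in\mathcal H}\mathcal L(\mathcal D_t,h)\Big).$$

The discrepancy is $\mathrm{Dis}(\mathcal D,\mathcal D')=\sup_{h\in\mathcal H}|\mathcal L(\mathcal D,h)-\mathcal L(\mathcal D',h)|$. The *weak variation* of the sequence is

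$$\sup_{h\in\mathcal H}\ \sum_{t=1}^{T-1}\big|\mathcal L(\mathcal D_{t+1},h)-\mathcal L(\mathcal D_t,h)\big|,$$

which is at most $\sum_t\mathrm{Dis}(\mathcal D_t,\mathcal D_{t+1})$. We denote by $R(T,V)$ the minimax average excess risk over sequences of weak variation at most $V$.

In the convex settings, hypotheses $h_w$ are indexed by the unit ball $\mathbb B$ of an infinite-dimensional separable Hilbert space, and we write $f_t(w)=\mathcal L(\mathcal D_t,h_w)$. We consider three settings, each with an exponent $p$.

- **Kernel ($p=3$).** Inputs lie in $\mathbb B$ and $h_w(x)=\langle w,x\rangle$. The loss of a prediction $s$ is either $(s-y)^2/4$ with $y\in[-1,1]$, or $\log(1+e^{-ys})$ with $y\in\{\pm1\}$. The learner may return any real-valued function of $x$.
- **Smooth ($p=2$).** The loss of an example may be any convex $1$-Lipschitz function of $w$ with a $1$-Lipschitz gradient. The learner returns a point of $\mathbb B$.
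- **Lipschitz ($p=1/2$).** The loss of an example may be any convex $1$-Lipschitz function of $w$. The learner returns a point of $\mathbb B$.

For an example of the gap between the two budgets, take orthonormal vectors $e_t$ and let $\mathcal D_t$ be the point mass at $(e_t,0)$, with the squared loss. Then $f_t(w)=\langle w,e_t\rangle^2/4$. Every consecutive discrepancy equals $1/4$, while the weak variation is at most $1/2$.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

## 3 Learning Bounds under Bounded Weak Variation

Our rates are expressed in terms of

$$\Lambda=\frac{\log T}{\log(V\log T)}.$$

**Theorem 1.** *There is an absolute constant $T_0$ such that, for all $T\ge T_0$, $1\le V\le T$ and $m\ge1$, in each of the three settings,*

$$R(T,V)\le C\Lambda^{-p}.$$

*The matching bound $R(T,V)\ge c\Lambda^{-p}$ holds in the kernel setting for all such $V$, in the smooth setting for $V\ge\log T$, and in the Lipschitz setting for $V\ge\log^4T$. The lower bounds hold even if the learner knows $\mathcal D_1,\dots,\mathcal D_{t-1}$ when selecting $h_t$.*

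For classification with the zero-one loss, even a VC-dimension of one does not suffice for learning.

**Theorem 2.** *Let $\mathcal H$ be a set of binary classifiers with the zero-one loss, and fix $V>0$ and $m\ge1$. Then $R(T,V)\to0$ as $T\to\infty$ if and only if $\mathcal H$ is finite. If $\mathcal H$ is infinite and has VC-dimension $d<\infty$, then for all $T$, even for improper learners,*

$$R(T,V)\ge\tfrac14\min\{1,V/d\}.$$

**Analysis of the bounds.** In the convex settings, the excess risk vanishes exactly when $V=T^{o(1)}$. Under the cumulative discrepancy, the corresponding condition is $V=o(T)$. For $V=1$, the kernel rate is $(\log\log T/\log T)^3$. Larger segments do not help, since the bounds do not depend on $m$.

The three exponents come from optimization. The rates $L^{-1/2}$ and $L^{-2}$ are the optimal errors after $L$ gradient queries for Lipschitz and smooth convex functions (Nemirovski and Yudin, 1983; Nesterov, 2004). The faster rate $L^{-3}$ reflects the bounded trace of the Hessian in the kernel setting. The next section explains this correspondence.

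## 4 Segmentation and Algorithms

### 4.1 Determination of the Segments

Let $\mathrm{Seg}_\epsilon$ be the least number of intervals partitioning $\{1,\dots,T\}$ such that, on each interval, one hypothesis has excess risk at most $\epsilon$ at every time. If the cumulative discrepancy is at most $V$, a greedy partition gives $\mathrm{Seg}_\epsilon\le1+2V/\epsilon$.

To handle weak variation, we call $g\in\mathbb B$ an *$\eta$-subgradient* of $f$ at $w$ if

$$f(u)\ge f(w)+\langle g,u-w\rangle-\eta\qquad\text{for all }u\in\mathbb B.$$

An *$(L,\eta,\epsilon)$-method* for a family $\mathcal F$ is a deterministic procedure that adaptively queries at most $L$ points of norm at most $1-\eta$ and receives an arbitrary $\eta$-subgradient at each. For every $f\in\mathcal F$ and all valid answers, it must return $w\in\mathbb B$ with $f(w)\le\min_{\mathbb B}f+\epsilon$.

**Theorem 3.** *Let $\mathcal F$ be any family of convex $1$-Lipschitz functions on $\mathbb B$ that admits an $(L,\eta,\epsilon)$-method, with $0<\eta\le1$. If $f_1,\dots,f_T\in\mathcal F$ have weak variation at most $V$, with $V\ge1$, then*

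$$\mathrm{Seg}_\epsilon\le(12V/\eta^3)^{3L}.$$

The proof is a recursive form of segmentation by a single classifier. We cut the history into pieces on which one vector is a valid answer to the first query of the method. On each piece, we advance the method by one step and cut again. The main difficulty is to show that each step creates only polynomially many pieces, regardless of the dimension and without smoothness (Lemma 1).

The exponential dependence on $L$ cannot be avoided.

**Corollary 1.** *In the kernel setting, for all $V\ge1$ and $0<\epsilon\le c$, the largest value of $\log\mathrm{Seg}_\epsilon$ over all $T$ and all sequences of weak variation at most $V$ is $\Theta\big(\epsilon^{-1/3}\log(V/\epsilon)\big)$.*

### 4.2 Restarted Algorithm

The learner does not need to find these segments. Let $n=\lceil T^{1/3}\rceil$, divide time into consecutive blocks of $n$ segments, and let $\widehat f_s$ be the empirical loss on $S_s$. At time $t$, the algorithm returns

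$$w_t=\operatorname*{argmin}_{w\in\mathbb B}\ \sum_{s<t,\ s\text{ in the block of }t}\widehat f_s(w)+\sqrt n\,\|w\|^2. \tag{1}$$

This is the hypothesis step of DRIFT with uniform weights on the current block and $\lambda_\infty=m\sqrt n$. Its analysis is the standard one for restarts.

**Proposition 1.** *In each of the three settings and for every $\epsilon>0$, the average excess risk of (1) is at most $\epsilon+4T^{-1/6}+4T^{-2/3}\,\mathrm{Seg}_\epsilon$.*

The optimization method of Theorem 3 appears only in the analysis. Thus, (1) attains the upper bounds of Theorem 1 without knowing $V$ or the setting.

### 4.3 Weakly Supervised Drifting

Awasthi et al. (2023) also consider a learner with unlabeled data from the target segment. Under weak variation, this information reduces the number of segments needed for excess risk $\epsilon$ from exponential in $\epsilon^{-1/3}$ to polynomial in $1/\epsilon$.

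**Theorem 4.** *In the kernel setting, suppose that the learner is given the input marginal of $\mathcal D_t$ before selecting $h_t$. For $1\le V\le\sqrt T$, the minimax average excess risk is*

$$\Theta\bigg(\frac V{\sqrt T}+\Big(\frac{V^2}{mT}\Big)^{1/4}\bigg).$$

*If the marginal is replaced by $m'$ unlabeled points, the upper bound increases by $O(1/\sqrt{m'})$.*

## 5 Conclusion

When the loss of every individual hypothesis is stable, convex learning under drift is possible in any dimension, at a rate set by the complexity of first-order optimization. The rate is logarithmic, and our upper bounds have large constants. For practice, the main conclusions are therefore that monitoring individual models certifies exponentially less than the discrepancy does, and that unlabeled target data restore polynomial rates in the kernel setting.

We have not determined the exact rate in the smooth setting for $V<\log T$ or in the Lipschitz setting for $V<\log^4T$. Our lower bounds use dimension of order $T$, and the exact dependence on smaller dimensions is also open.

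## References

A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 2006.

P. Awasthi, C. Cortes, and C. Mohri. Theory and algorithm for batch distribution drift problems. In *AISTATS*, 2023.

P. L. Bartlett. Learning with a slowly changing distribution. In *COLT*, 1992.

R. D. Barve and P. M. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 1997.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

T. Brock and T. Nagler. Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598, 2026.

Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In *NeurIPS*, 2018.

X. Chen, Y. Wang, and Y.-X. Wang. Non-stationary stochastic optimization under $L_{p,q}$-variation measures. *Operations Research*, 2019.

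O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

C. Huang and K. Wang. A stability principle for learning under nonstationarity. *Operations Research*, 2025.

Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. In *NeurIPS*, 2023.

M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. In *ALT*, 2012.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

W. Orlicz. Über unbedingte Konvergenz in Funktionenräumen. *Studia Mathematica*, 1933.

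S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.

B. Simon. Semiclassical analysis of low lying eigenvalues, I. *Annales de l'Institut Henri Poincaré A*, 1983.

P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Related Work

### A.1 Measures of Drift

Chen et al. (2019) measure $f_{t+1}-f_t$ in a volume-normalized $L_p$-norm on a $d$-dimensional domain. The sum of the $L_1$-norms is at most the weak variation, which gives the rate quoted in the introduction, under their regularity assumptions.

Mazzetto and Upfal (2023) and Huang and Wang (2025) adapt to unknown drift, measured by quantities that are uniform over the hypothesis set. Huang and Wang also bound regret by counting nearly stationary segments, an approach that we share.

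Other guarantees depend on the movement of the comparator (Zinkevich, 2003). Brock and Nagler (2026) show that the discrepancy can overstate the movement of the best predictor, and they bound that movement by a gradient mismatch under a curvature condition. We assume no lower bound on curvature and no bound on this movement. The existence of a rarely changing near-optimal comparator is the conclusion of Theorem 3.

### A.2 Tools

For linear functions, Lemma 1 follows from the random-sign argument of Orlicz (1933), which we also use in Appendix E. The restart scheme follows Besbes et al. (2015).

The optimization rates of Appendix C are auxiliary. We prove them in the inexact form that we need and do not claim them as contributions. The accelerated method follows Auslender and Teboulle (2006), with errors treated as in Devolder et al. (2014). The exponent for least squares with bounded trace appears in Liu et al. (2023), and Krylov methods on a ball are analyzed by Carmon and Duchi (2018). The sine and cosine identity in Lemma 3 is the IMS localization formula (B. Simon, 1983).

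Our lower bounds place variants of the classical chain functions (Nemirovski and Yudin, 1983; Nesterov, 2004) along the branches of a tree. The Ramsey argument for Theorem 2 is the bounded-alternation property of VC classes known in model theory (P. Simon, 2015).

## B Main Theorems

**Lemma 1.** *Let $f_1,\dots,f_T$ be convex and $1$-Lipschitz on $\mathbb B$, with weak variation at most $V$, where $V\ge1$. Let $0<\eta\le1$ and $\|w\|\le1-\eta$. Any interval of times can be partitioned into at most $(12V/\eta^3)^3$ intervals, on each of which the functions $f_t$ have a common $\eta$-subgradient at $w$.*

*Proof.* A single function has a subgradient of norm at most one at $w$. We can therefore partition greedily, from left to right, into maximal intervals with a common $\eta$-subgradient. Suppose that this gives $M+1\ge2$ pieces. Extend each of the first $M$ pieces by the next time index. The resulting intervals $I_1,\dots,I_M$ overlap only at endpoints, and none has a common $\eta$-subgradient.

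Extend each $f_t$ to the whole space by $x\mapsto\inf_{u\in\mathbb B}\{f_t(u)+\|x-u\|\}$, which is convex and $1$-Lipschitz. For any $x$ and any $s_i,t_i\in I_i$, projecting $x$ onto $\mathbb B$ gives

$$\sum_{i=1}^M|f_{s_i}(x)-f_{t_i}(x)|\le V+2M\operatorname{dist}(x,\mathbb B). \tag{2}$$

We will construct one random point at which the left-hand side is large.

*A certificate for each interval.* The weakly compact sets

$$\{g\in\mathbb B: f_t(w)-f_t(u)+\langle g,u-w\rangle\le\eta\},\qquad (t,u)\in I_i\times\mathbb B,$$

have empty intersection. Hence so do finitely many of them. By the minimax theorem, there is a finitely supported random pair $(\tau_i,U_i)\in I_i\times\mathbb B$ with

$$\mathbb E[f_{\tau_i}(w)-f_{\tau_i}(U_i)]-\|\mathbb EU_i-w\|>\eta.$$

Let $\xi_i=U_i-\mathbb EU_i$. Then $\mathbb E\xi_i=0$, $\|\xi_i\|\le2$ and $\mathbb E\|\xi_i\|^2\le1$. Since $w+\xi_i$ is at distance $\|\mathbb EU_i-w\|$ from $U_i$,

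$$\mathbb E[f_{\tau_i}(w+\xi_i)-f_{\tau_i}(w)]<-\eta. \tag{3}$$

*Combining the certificates.* Draw these pairs independently, and let $\tau_i'$ be a copy of $\tau_i$ independent of everything else. Set

$$\alpha=\tfrac14\eta^2M^{-2/3},\qquad Z=\alpha\sum_{i=1}^M\xi_i,\qquad Z_i=Z-\alpha\xi_i.$$

The vector $\xi_i$ is centered and independent of $(\tau_i',Z_i)$. By Jensen's inequality,

$$\mathbb Ef_{\tau_i'}(w+Z)\ge\mathbb Ef_{\tau_i'}(w+Z_i)=\mathbb Ef_{\tau_i}(w+Z_i).$$

By convexity and then the Lipschitz property,

$$\begin{aligned}f_{\tau_i}(w+Z)-f_{\tau_i}(w+Z_i)&\le\alpha\big[f_{\tau_i}(w+Z_i+\xi_i)-f_{\tau_i}(w+Z_i)\big]\\&\le\alpha\big[f_{\tau_i}(w+\xi_i)-f_{\tau_i}(w)+2\|Z_i\|\big].\end{aligned}$$

We have $\mathbb E\|Z_i\|\le\alpha\sqrt M\le\eta/4$. Together with (3), the last two displays yield

$$\mathbb E\big[f_{\tau_i'}(w+Z)-f_{\tau_i}(w+Z)\big]\ge\alpha\eta/2. \tag{4}$$

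*Counting the pieces.* Since $\|w\|\le1-\eta$, we have $\operatorname{dist}(w+Z,\mathbb B)\le(\|Z\|-\eta)_+\le\|Z\|^4/\eta^3$. Expanding the fourth moment gives

$$\mathbb E\|Z\|^4\le\alpha^4\big(4M+3M(M-1)\big)\le4\alpha^4M^2.$$

Summing (4) over $i$ and applying (2) at $x=w+Z$, we obtain

$$\frac{M\alpha\eta}2\le V+\frac{8M^3\alpha^4}{\eta^3}=V+\frac{M\alpha\eta^3}8.$$

Thus $V\ge\frac38M\alpha\eta=\frac3{32}\eta^3M^{1/3}$. It follows that $M\le(11V/\eta^3)^3$, and hence $M+1\le(12V/\eta^3)^3$. ∎

**Proof of Theorem 3.** We show by induction on $j$ that time can be partitioned into at most $(12V/\eta^3)^{3j}$ intervals, each carrying a transcript of the first $j$ queries and answers that is valid for every $f_t$ in the interval. This is trivial for $j=0$. Given such a partition, the transcript of each interval determines its next query, and Lemma 1 provides the refinement. After at most $L$ steps, the method returns a single point on each interval. That point is $\epsilon$-optimal for every $f_t$ in the interval. ∎

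**Proof of Proposition 1.** The objective in (1) is $2\sqrt n$-strongly convex. Adding a convex $1$-Lipschitz function therefore moves its minimizer by at most $1/(2\sqrt n)$. The regret of follow-the-regularized-leader is at most the range of the regularizer plus the sum of the resulting changes in loss (Shalev-Shwartz, 2012). On a block, this is at most $\sqrt n+n/(2\sqrt n)\le2\sqrt n$. Since $w_t$ is independent of $S_t$, the same bound holds in expectation for the functions $f_t$, against any fixed comparator.

Fix a partition attaining $\mathrm{Seg}_\epsilon$. A block inside one of its intervals has total excess risk at most $2\sqrt n$ plus $\epsilon$ per segment. There are at most $2T/n$ blocks. Fewer than $\mathrm{Seg}_\epsilon$ of them meet two or more intervals, and each of those costs at most $2n$. The average is thus at most $\epsilon+4/\sqrt n+2n\,\mathrm{Seg}_\epsilon/T$. We conclude using $T^{1/3}\le n\le2T^{1/3}$. ∎

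**Proof of the upper bounds in Theorem 1.** Take $T\ge16$, so that $\log(V\log T)\ge1$ and $\Lambda\le\log T$. Let $L=\lfloor\Lambda/304\rfloor$. If $L<2$, the trivial bound $R(T,V)\le2$ suffices.

Otherwise, Lemma 2 below provides an $(L,L^{-16},\epsilon)$-method with $\epsilon=CL^{-p}$. By Theorem 3,

$$\log\mathrm{Seg}_\epsilon\le3L\log(12VL^{48})\le152\,L\log(V\log T)\le\tfrac12\log T.$$

Proposition 1 then bounds the average excess risk by $CL^{-p}+8T^{-1/6}\le C\Lambda^{-p}$. ∎

## C First-Order Methods with Inexact Answers

**Lemma 2.** *For every integer $L\ge2$, the expected losses of each of the three settings admit an $(L,L^{-16},CL^{-p})$-method.*

Throughout the proof, let $r=L^{-8}$, $\eta=r^2$ and $K=(1-r)\mathbb B$. Since $\min_Kf\le\min_{\mathbb B}f+r$, it suffices to minimize over $K$, where every point may be queried.

Suppose that $\nabla f$ is $1$-Lipschitz and that $g$ is an $\eta$-subgradient at $w\in K$. Testing the definition at distance $r$ from $w$ in the direction $g-\nabla f(w)$ gives $r\|g-\nabla f(w)\|\le\eta+r^2/2$. Hence

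$$\|g-\nabla f(w)\|\le2r. \tag{5}$$

### C.1 Smooth and Lipschitz Losses

Every answer $g$ at $w\in K$ satisfies, for all $u\in K$,

$$-\delta\le f(u)-f(w)-\langle g,u-w\rangle\le\tfrac\beta2\|u-w\|^2+\delta. \tag{6}$$

In the smooth setting, (5) gives this with $\beta=1$ and $\delta=4r$. In the Lipschitz setting, the middle term is at most $2\|u-w\|$, so we may take $\beta=L^{3/2}$ and $\delta=2/\beta$.

Start from $u_0=v_0=0$. For $k=1,\dots,L$, let $\theta_k=2/(k+1)$ and query $w_k=(1-\theta_k)u_{k-1}+\theta_kv_{k-1}$. Given the answer $g_k$, set

$$v_k=\operatorname*{argmin}_{v\in K}\ \langle g_k,v\rangle+\tfrac{\beta\theta_k}2\|v-v_{k-1}\|^2,\qquad u_k=(1-\theta_k)u_{k-1}+\theta_kv_k.$$

Let $z$ minimize $f$ over $K$, and write $l_k(u)=f(w_k)+\langle g_k,u-w_k\rangle$. By (6) and the strong convexity of the problem defining $v_k$,

$$\begin{aligned}f(u_k)&\le(1-\theta_k)l_k(u_{k-1})+\theta_k\Big[l_k(v_k)+\tfrac{\beta\theta_k}2\|v_k-v_{k-1}\|^2\Big]+\delta\\&\le(1-\theta_k)f(u_{k-1})+\theta_kf(z)+\tfrac{\beta\theta_k^2}2\big(\|z-v_{k-1}\|^2-\|z-v_k\|^2\big)+2\delta.\end{aligned}$$

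Subtract $f(z)$, divide by $\theta_k^2$, and sum over $k$, using $\theta_1=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. This gives

$$f(u_L)-f(z)\le2\beta/L^2+2L\delta.$$

The right-hand side is $O(L^{-2})$ in the smooth setting and $O(L^{-1/2})$ in the Lipschitz setting.

### C.2 Squared and Logistic Losses

We first treat quadratic functions.

**Lemma 3.** *Let $Q(u)=\frac12\langle u,Au\rangle-\langle b,u\rangle$, with $A\succeq0$ and $\operatorname{tr}A\le1$. Suppose that we know $\widehat b$ with $\|\widehat b-b\|\le\zeta$ and can obtain $Aq$ to within $\zeta$ for any unit vector $q$. Then $k$ such products suffice to find $u\in K$ with*

$$Q(u)\le\min_KQ+\pi^2/k^3+5k\zeta.$$

*Proof.* Choose a unit vector $q_1$ whose span contains $\widehat b$. Let $g_j$ be the approximation of $Aq_j$. For $j<k$, choose a unit vector $q_{j+1}$ orthogonal to $q_1,\dots,q_j$ such that $g_j\in\operatorname{span}(q_1,\dots,q_{j+1})$. Let $E=\operatorname{span}(q_1,\dots,q_k)$. We return a minimizer over $K\cap E$ of

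$$\tfrac12\Big\langle u,\sum_{j=1}^k\langle u,q_j\rangle g_j\Big\rangle-\langle\widehat b,u\rangle.$$

On $K\cap E$, this function is within $(\sqrt k/2+1)\zeta$ of $Q$. The output is therefore $(\sqrt k+2)\zeta$-optimal for $Q$ on $K\cap E$.

It remains to compare with an arbitrary $z\in K$. Choose a unit vector $q_{k+1}\perp E$ so that $z=\sum_{j\le k+1}z_jq_j$, and let $A_{ij}=\langle q_i,Aq_j\rangle$. By construction, $|A_{ij}|\le\zeta$ when $|i-j|\ge2$. Also,

$$\sum_{j\le k}|A_{j,j+1}|\le\sum_{j\le k}\tfrac12(A_{jj}+A_{j+1,j+1})\le1.$$

Thus at least $k/2$ indices $j\le k$ satisfy $|A_{j,j+1}|\le2/k$. Choose angles $0=\theta_1\le\dots\le\theta_{k+1}=\pi/2$ such that $\theta_{j+1}-\theta_j$ is at most $\pi/k$ at those indices and zero elsewhere. Define

$$u=\sum_jz_j\cos\theta_j\,q_j\in K\cap E,\qquad v=\sum_jz_j\sin\theta_j\,q_j.$$

Then

$$\begin{aligned}\langle u,Au\rangle+\langle v,Av\rangle-\langle z,Az\rangle&=-\sum_{i,j}\big(1-\cos(\theta_i-\theta_j)\big)A_{ij}z_iz_j\\&\le2\cdot\frac{\pi^2}{2k^2}\cdot\frac2k\sum_j|z_jz_{j+1}|+\zeta\Big(\sum_j|z_j|\Big)^2\\&\le\frac{2\pi^2}{k^3}+(k+1)\zeta.\end{aligned}$$

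Since $\langle v,Av\rangle\ge0$, $\langle\widehat b,z-u\rangle=0$ and $\|z-u\|\le1$, we get $Q(u)-Q(z)\le\pi^2/k^3+(k+3)\zeta/2$. Adding the two errors completes the proof. ∎

Up to a term that depends only on $y$, both losses of the kernel setting have the form

$$\psi(s)-ys/2,\qquad\text{with }\psi(s)=s^2/4\ \text{ or }\ \psi(s)=\log\cosh(s/2). \tag{7}$$

The function $\psi$ is even and convex, and $0\le\psi(s)\le s^2/4$. Let $\kappa=\psi''(0)\in\{\frac12,\frac14\}$. On $[-1,1]$, we have $\frac34\kappa\le\psi''\le\kappa$ and $|\psi'''|\le1$. The operator $A=\kappa\,\mathbb E[x\otimes x]$ therefore has trace at most one, and

$$\tfrac34A\preceq\nabla^2f(w)\preceq A\qquad\text{for all }w\in\mathbb B. \tag{8}$$

For $\|q\|\le1$ and $s=\sqrt r$, Taylor's formula gives $\|\nabla f(sq)-\nabla f(0)-sAq\|\le s^2/2$. By (5), after an initial query at $0$, one query yields $Aq$ to within $4r/s+s/2\le5\sqrt r$.

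Given $w\in K$, consider the quadratic model

$$f_w(u)=f(w)+\langle\nabla f(w),u-w\rangle+\tfrac12\langle u-w,A(u-w)\rangle.$$

Up to a constant, it has the form of Lemma 3 with $b=Aw-\nabla f(w)$. Two queries give $b$ to within $\zeta=7\sqrt r=7L^{-4}$. Thus, for $k\le L$, a total of $k+2$ queries produces $w^+\in K$ that minimizes $f_w$ to within $(\pi^2+35)/k^3\le45/k^3$.

Let $z$ minimize $f$ over $K$, and put $D=\langle z-w,A(z-w)\rangle$. By (8), we have $f\le f_w$ on $K$ and $f_w(z)\le f(z)+D/8$. By (8) and the optimality of $z$, we also have $f(w)-f(z)\ge3D/8$. Hence

$$f(w^+)-f(z)\le\tfrac13\big(f(w)-f(z)\big)+45/k^3.$$

Start at $0$ and repeat this step with $k_j=\lceil(4/3)^j\rceil$ for $j=1,\dots,J$. The number of queries is $1+\sum_{j\le J}(k_j+2)\le16(4/3)^J$. The final error is at most

$$3^{-J}+45\sum_{j=1}^J3^{j-J}(27/64)^j\le C(3/4)^{3J}.$$

The largest $J\ge0$ that fits within $L$ queries satisfies $16(4/3)^{J+1}>L$, so the error is $O(L^{-3})$. This completes the proof of Lemma 2. ∎

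## D Lower Bounds

For the convex settings, take a complete $N$-ary tree of depth $L$ with $N^L\ge T$. Assign orthonormal vectors $e_v$ to its nodes and write $w_v=\langle w,e_v\rangle$. Let $v(t)$ be the $t$-th leaf from the left. The times whose root-to-leaf paths contain a given node form an interval.

Draw independent uniform signs $\sigma_1,\dots,\sigma_T$. At time $t$, let $\phi_0,\dots,\phi_{L-1}$ be the vectors of the internal nodes on the path to $v(t)$, starting at the root, and let $\phi_L=\sigma_te_{v(t)}$. The distribution $\mathcal D_t$ will depend on the signs only through $\sigma_t$. Thus $h_t$ is independent of $\sigma_t$, even if the learner knows all earlier distributions.

We bound the weak variation for every choice of signs and the excess risk on average over the signs. Note that $\Lambda\ge1/2$, since $V\le T$.

### D.1 Squared and Logistic Losses

We use the following consequence of (7). Let $0<a\le1$ and $\mu=2\psi'(a)\le a$. Suppose that $\mathbb E[y\mid x]=\sigma\mu$, with $\sigma\in\{\pm1\}$. Up to a constant, the conditional risk of a prediction $s\in\mathbb R$ is $\psi(s)-\sigma\mu s/2$. It is minimized at $s=\sigma a$, where it equals $-\int_0^as\psi''(s)\,ds\le-3a^2/32$. It is nonnegative when $\sigma s\le0$. Therefore

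$$\sigma s\le0\quad\Longrightarrow\quad\text{the conditional excess risk is at least }3a^2/32. \tag{9}$$

*Construction.* Let $a=1/(4L^{3/2})$. Define $\mathcal D_t$, with labels in $\{\pm1\}$, as follows.

- For each $k=1,\dots,L$, with probability $1/(2L)$, $x=(\phi_{k-1}-\phi_k)/\sqrt2$ and $\mathbb E[y\mid x]=\mu$.
- With probability $1/2$, $x=e_{v(t)}/(\sqrt2L)$ and $\mathbb E[y\mid x]=\sigma_t\mu$.

*Excess risk.* The vector $z=\sqrt2\,a\sum_{k=0}^L(2L-k)\phi_k$ satisfies $\|z\|^2\le8a^2L^2(L+1)\le1$. It predicts $a$ on the first $L$ points and $\sigma_ta$ on the last, so it is Bayes optimal. The last point does not depend on $\sigma_t$. Hence (9) applies there with probability at least $1/2$, and the expected excess risk at each time is at least

$$\frac12\cdot\frac12\cdot\frac{3a^2}{32}=\frac{c_0}{L^3},\qquad c_0=\frac3{2048}. \tag{10}$$

*Weak variation.* The linear part of the risk telescopes:

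$$\mathbb E[yx]=\frac\mu{2\sqrt2L}\Big(\sum_{k=1}^L(\phi_{k-1}-\phi_k)+\phi_L\Big)=\frac{\mu\,\phi_0}{2\sqrt2L}.$$

This vector does not depend on $t$. The part of $f_t(w)$ that does depend on $t$ is

$$\frac1{2L}\sum_{k=1}^L\psi\Big(\frac{\langle w,\phi_{k-1}-\phi_k\rangle}{\sqrt2}\Big)+\frac12\psi\Big(\frac{w_{v(t)}}{\sqrt2L}\Big).$$

The term of an edge $\{u,v\}$ lies in $[0,(w_u^2+w_v^2)/(8L)]$, and that of a leaf $v$ lies in $[0,w_v^2/(8L)]$. Each term is present, with a constant value, on one interval of times. It therefore contributes at most twice that value to the variation. Each node occurs in at most $N+1$ terms, so the weak variation is at most

$$(N+1)/(4L). \tag{11}$$

*Parameters.* Take $L=\lceil2\Lambda\rceil\le4\Lambda$ and $N=\lfloor3VL\rfloor\ge2VL$. Then (11) is at most $V$. With $s=\log(V\log T)$, we have $N\ge V\Lambda=e^s/s\ge e^{s/2}$, so $N^L\ge e^{s\Lambda}=T$. The kernel lower bound of Theorem 1 now follows from (10). ∎

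**Proof of Corollary 1.** The upper bound follows from Theorem 3 and Lemma 2 with $L=\lceil C\epsilon^{-1/3}\rceil$.

For the lower bound, let $L=\lfloor(c_0/(2\epsilon))^{1/3}\rfloor$, $N=\lfloor3VL\rfloor$ and $T=N^L$. By (11), the weak variation is at most $V$. By (10), some choice of signs forces algorithm (1) to incur average excess risk at least $c_0/L^3$.

If $\mathrm{Seg}_\epsilon\le\sqrt T$, Proposition 1 bounds this risk by $c_0/(2L^3)+8\cdot2^{-L/6}$, a contradiction for small $\epsilon$. Therefore $\log\mathrm{Seg}_\epsilon\ge\frac L2\log(2VL)\ge c\,\epsilon^{-1/3}\log(V/\epsilon)$. ∎

### D.2 Smooth Losses

The distributions of Appendix D.1 satisfy $\mathbb E\langle w,x\rangle^2\le\|w\|^2/L$, since each node of a path occurs in at most two of its points. Thus $Lf_t$ has a $\frac12$-Lipschitz gradient. Its gradient at zero has norm $\mu/(4\sqrt2)\le\frac12$, so it is $1$-Lipschitz on $\mathbb B$.

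Let every example at time $t$ have loss $Lf_t$. By (10) and (11), the excess risk is at least $c_0/L^2$ and the weak variation is at most $(N+1)/4$. Take $N=\lfloor3V\rfloor$ and $L=\lceil2\Lambda\rceil$. The weak variation is then at most $V$, and $V\ge\log T$ gives $N^L\ge V^{2\Lambda}\ge T$. ∎

### D.3 Lipschitz Losses

Let $\gamma=1/(2L^{3/2})$, and let every example at time $t$ have loss

$$f_t(w)=\max_{1\le k\le L}\big\{-\langle w,\phi_k\rangle-k\gamma\big\}.$$

At $L^{-1/2}\sum_{k=1}^L\phi_k$, the value is at most $-1/\sqrt L$. With probability at least $1/2$, the learner's point has a nonpositive inner product with $\phi_L$, and its value is then at least $-L\gamma=-1/(2\sqrt L)$. The expected excess risk is therefore at least $1/(4\sqrt L)$.

Fix $w\in\mathbb B$. Call a node $v$ *heavy* if it is the root or if $|w_v|>\gamma/2$. There are at most $16L^3$ heavy nodes. If neither a node nor its parent is heavy, the term of that node in the maximum is at most the term of its parent. Hence $f_t(w)$ is determined by which heavy nodes, and which children of heavy nodes, lie on the path of $t$.

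There are at most $16L^3(N+1)$ such nodes, and each enters and leaves the path at most once. Each jump of $f_t(w)$ has size at most $2$, because $|f_t(w)+\gamma|\le1$. The weak variation is thus at most $64L^3(N+1)$.

Take $N=\lceil V^{1/5}\rceil$ and $L=\lceil7\Lambda\rceil$. For $V\ge\log^4T$, we have $\log(V\log T)\le\frac54\log V$, which gives $N^L\ge T$. For $T_0$ large enough, $L\le\log T\le V^{1/4}$ and $64L^3(N+1)\le192V^{19/20}\le V$. This completes the proof of Theorem 1. ∎

### D.4 Zero-One Loss

**Proof of Theorem 2.** If $\mathcal H$ is finite, the cumulative discrepancy is at most $|\mathcal H|V$, so $\mathrm{Seg}_\epsilon\le1+2|\mathcal H|V/\epsilon$. The proof of Proposition 1, with exponential weights on each block, then shows that $R(T,V)\to0$.

If the VC-dimension is infinite, take a constant sequence that is uniform on $2mT$ shattered points with randomly chosen deterministic labels. At least half of the points are unseen at all times, so $R(T,V)\ge1/4$.

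Now let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be infinite with VC-dimension $d<\infty$. There are infinitely many distinct evaluation maps $h\mapsto h(x)$, since otherwise $\mathcal H$ would be finite. Choose an infinite sequence of points whose evaluation maps are distinct and nonconstant. Color each increasing $(d+1)$-tuple by a sign pattern that $\mathcal H$ does not realize on it. By Ramsey's theorem, there is an infinite subsequence $x_1,x_2,\dots$ whose increasing $(d+1)$-tuples all miss the same pattern.

Let $\Delta_t(h)=h(x_{2t-1})-h(x_{2t})$. Each $h$ has $\Delta_t(h)\ne0$ for at most $d$ values of $t$. Otherwise, choosing one point from each of $d+1$ such pairs would realize the missing pattern.

Let $\lambda=\min\{1,V/d\}$ and draw independent uniform signs $\sigma_t$. Let $\mathcal D_t$ be uniform on $x_{2t-1}$ and $x_{2t}$, with conditional label means $\lambda\sigma_t$ and $-\lambda\sigma_t$. For any classifier $h$,

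$$\mathcal L(\mathcal D_t,h)=\tfrac12-\tfrac14\lambda\sigma_t\Delta_t(h).$$

The weak variation is at most $d\lambda\le V$, and the learner has expected loss $1/2$. By the choice of the points, $\Delta_t$ is not constant on $\mathcal H$. Therefore

$$\mathbb E\inf_{h\in\mathcal H}\mathcal L(\mathcal D_t,h)=\tfrac12-\tfrac\lambda8\big(\max_{\mathcal H}\Delta_t-\min_{\mathcal H}\Delta_t\big)\le\tfrac12-\tfrac\lambda4.\qquad∎$$

## E Weakly Supervised Drifting

We prove Theorem 4. Let $\rho=\max\{V/\sqrt T,\ (V^2/(mT))^{1/4}\}\le1$.

**Upper bound.** Let $b_t=\mathbb E_{\mathcal D_t}[yx]$. By (7), $f_t(w)$ equals $\mathbb E\,\psi(\langle w,x\rangle)-\langle b_t,w\rangle/2$ up to a constant. The first term is known from the marginal. Since $\psi$ is even, $\langle b_t,w\rangle=f_t(-w)-f_t(w)$.

Consequently, for non-overlapping intervals $[s_i,t_i]$, every signed sum of the increments $b_{t_i}-b_{s_i}$ has norm at most $2V$. Averaging the squared norm over the signs gives $\sum_i\|b_{t_i}-b_{s_i}\|^2\le4V^2$. Splitting times by their residue modulo $j$, we obtain

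$$\sum_{t>j}\|b_t-b_{t-j}\|^2\le4V^2j. \tag{12}$$

For $t>n$, let $\widehat b_t$ be the mean of $yx$ over the previous $n$ segments, and minimize $f_t$ over $\mathbb B$ with $\widehat b_t$ in place of $b_t$. The excess risk is at most $\|\widehat b_t-b_t\|$. For $t\le n$, return $0$. By (12) and the Cauchy–Schwarz inequality, the average excess risk is at most

$$2V\sqrt{n/T}+1/\sqrt{nm}+2n/T.$$

The choice $n=\lceil\sqrt T/(V\sqrt m)\rceil$ makes this $O(\rho)$. With $m'$ unlabeled points, symmetrization and contraction bound the expected uniform error in $\mathbb E\,\psi(\langle w,x\rangle)$ by $O(1/\sqrt{m'})$.

**Lower bound.** Let $k=\lceil4/\rho\rceil$, $n=\lceil k^2/(16m)\rceil$, $a=1/\sqrt k$ and $\mu=2\psi'(a)\le a\le\frac12$. Divide time into $M=\lceil T/n\rceil$ blocks of length at most $n$. In each block, $x$ is uniform on $k$ new orthonormal vectors $e_i$, and $y\in\{\pm1\}$ has conditional mean $\sigma_i\mu$, for independent uniform signs $\sigma_i$. The unit vector $a\sum_i\sigma_ie_i$, summed over the block, is Bayes optimal.

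Each vector $e_i$ is used on a single interval of times. For any $w\in\mathbb B$, the variation of $f_t(w)$ is therefore at most

$$\frac2k\sum_i\Big(\frac{w_i^2}4+\frac{\mu|w_i|}2\Big)\le\frac1{2k}+\frac{\sqrt M}k\le\frac3{2k}+\min\Big\{\frac{\sqrt T}k,\frac{4\sqrt{mT}}{k^2}\Big\}\le\frac38+\frac V4\le V.$$

At any time, the learner has seen at most $(n-1)m\le k^2/16$ labeled points from the current block, and the marginals do not depend on the signs. The relative entropy between the laws of one such point under $\sigma_i=1$ and $\sigma_i=-1$ is $\frac\mu k\log\frac{1+\mu}{1-\mu}\le4/k^2$. The total relative entropy is thus at most $1/4$.

By Pinsker's inequality, $\sigma_ih_t(e_i)\le0$ with probability at least $1/4$, for each $i$ in the current block. By (9), the expected excess risk is at least $3/(128k)\ge c\rho$. ∎
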